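\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\SGN}{\operatorname{SGN}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tsum}{{\textstyle\sum\nolimits'}}
\newcommand{\pf}{\noindent\textbf{Proof:} }
\newcommand{\epf}{\hfill$\blacksquare$\medskip}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}

\title{\LARGE \bf Spiking amplitude adaptation of a lightly damped pendulum:\\ An arithmetic law for the steady-state error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neuromorphic controller can keep a pendulum swinging by applying a spike at each passage through the resting position. To regulate the amplitude, Petri, Postoyan and Heemels proposed to raise or lower the spike strength by a fixed step $\varepsilon$ at each turning point. We ask whether the final accuracy of this rule depends on how the controller was initialized, and show that the dependence is arithmetic. We consider the nonlinear pendulum with small damping $\alpha$, steps $\varepsilon\le\alpha^2$, and solutions starting near the desired oscillation. Let $\theta$ be the difference between the initial and the ideal spike strength, counted in steps. As $\alpha\to0$, the largest steady-state amplitude error, measured in an explicit unit proportional to $\varepsilon/\alpha$, tends to $3/(4d)$ if $2\theta$ is a reduced fraction with odd denominator $d$, to $\sqrt3/(4d)$ if the denominator is even, and to zero if $\theta$ is irrational. For odd $d$, coexisting hybrid limit cycles also realize every smaller limiting error. For even $d$, all the considered solutions have the same limiting error, including those that start at the desired amplitude.
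\end{abstract}

\section{Introduction}

Neuromorphic controllers sense and act through events that carry very few bits. A benchmark for such controllers is the pendulum of \cite{SFFS}, which is kept in motion by bursting neurons. Petri, Postoyan and Heemels \cite{PPH} model each burst as an impulse of strength $I$ applied at the resting position. For constant $I$ and linearized dynamics, they prove that there is a unique hybrid limit cycle and that it is exponentially stable. They also propose a one-bit learning rule: at each turning point, $I$ is decreased by $\varepsilon$ if the swing was too large and increased by $\varepsilon$ if it was too small. A simulation leads them to expect practical convergence of the amplitude, and they leave the analysis open.

This rule has a conserved quantity, namely $I$ modulo $\varepsilon$. If $I^\star$ is the strength that sustains exactly the desired amplitude, the \emph{offset} $\theta=(I-I^\star)/\varepsilon$ modulo $1$ is therefore never forgotten. How does the final accuracy depend on it? One may guess that $I$ ends up alternating between the two available values nearest to $I^\star$, so that $\theta$ plays a minor role.

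We show that the answer is quite different at light damping. The results hold for the nonlinear pendulum, for any desired amplitude in $(0,\pi)$, for small damping $\alpha$, for $\varepsilon\le\alpha^2$, and for solutions starting near the desired oscillation. Up to an explicit factor that depends only on the desired amplitude, the largest steady-state error with offset $\theta$ is $(T(\theta)+o(1))\varepsilon/\alpha$ as $\alpha\to0$, where
\begin{equation}\label{eq:T}
T(\theta):=\begin{cases}
3/(4d) & 2\theta=p/d,\ d\text{ odd},\\
\sqrt3/(4d) & 2\theta=p/d,\ d\text{ even},\\
0 & \theta\text{ irrational},
\end{cases}
\end{equation}
and $p/d$ is in lowest terms. This is a variant of Thomae's function, and it is discontinuous at every rational. In particular, the offset $\theta=0$, for which $I$ can take exactly the right value, is asymptotically a worst one.

The closest analysis of spiking adaptation is that of Medvedeva, Franci and Casta\~nos \cite{MFC}. They bound the error of a leaky adaptation unit in a reduced model, where the amplitude is a static function of the burst width. The effects found here come from the amplitude dynamics that such a reduction removes. Wu and Cecconi \cite{WC} treat the nonlinear pendulum, but with pulses of fixed duration. Our loop is also a sampled relay system. For such systems the coexistence of several oscillations is classical \cite[Chapter 9]{GV}, and recent bounds on periods and amplitudes are given in \cite{TGC1,TGC2}. The effect of a leak on the related sigma-delta modulators is studied in \cite{FC}.

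When the losses are dropped, our recursion becomes a map introduced by Zhang and Vivaldi \cite{ZV} and analyzed by Alwani and Vivaldi \cite{AV}. They prove that, for rational offsets, a set of lattice orbits of full density is periodic when $d$ is odd and escapes when $d$ is even. The role of this parity, and the reduction to a rotation at large amplitude, are due to these authors. Our contribution is to determine where weak damping makes the solutions settle. To our knowledge, no law of the type \eqref{eq:T} has been obtained before.

After stating the problem (Section \ref{s:problem}), we reduce the hybrid model exactly to a planar recursion and prove ultimate boundedness (Section \ref{s:model}). We then bound the error for every offset, and treat odd and even denominators in turn (Section \ref{s:main}). We end with consequences for time-scale separation (Section \ref{s:disc}) and open questions (Section \ref{s:concl}).

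\section{Preliminaries}

We set $\SGN(z)=\{\sign z\}$ for $z\ne0$ and $\SGN(0)=\{-1,1\}$. Hybrid systems and their solutions are understood as in \cite{GST}. As in \cite{PPH}, a hybrid limit cycle is the range of a periodic solution. Fractions $p/d$ are in lowest terms with $d\ge1$. Congruences $\equiv$ are modulo $1$ unless stated otherwise. In a sum $\tsum$, the first and last terms have weight $1/2$.

Constants $C,C_1,C_2$ and those implied by $O(\cdot)$ depend only on the desired amplitude. In Sections \ref{s:odd} and \ref{s:even}, implied constants may also depend on the quantities fixed there. A property holds for \emph{late} indices if it holds from some index on. That index may depend on the solution and on the parameters.

\section{Problem statement}\label{s:problem}

Consider the pendulum
\begin{equation}\label{eq:pend}
\ddot q+\alpha\dot q+\sin q=u,
\end{equation}
with $\alpha>0$, and fix a desired amplitude $q^\star\in(0,\pi)$. Whenever $q=0$, the input $u$ applies an impulse of strength $I$ in the direction of motion. Whenever $\dot q=0$, the strength is updated by the rule of \cite[Section VII]{PPH},
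\begin{equation}\label{eq:rule}
I^+\in I-\varepsilon\SGN(|q|-q^\star).
\end{equation}
Let $A_n$ be the value of $|q|$ at the $n$th turning point. Our goal is to determine $\limsup_n|A_n-q^\star|$ for small $\alpha$. We assume throughout that
\begin{equation}\label{eq:standing}
0<\alpha\le\alpha_0,\qquad 0<\varepsilon\le\alpha^2,
\end{equation}
where $\alpha_0$ is sufficiently small and depends only on $q^\star$. There is no lower bound on $\varepsilon$, so the adaptation may be arbitrarily slow.

\section{Hybrid model and its reduction}\label{s:model}

\subsection{Hybrid model}

We use the augmented model of \cite{PPH}. Its state is $(q_1,q_2,\sigma_1,\sigma_2,I)\in\R^2\times\{-1,1\}^2\times\R_{\ge0}$. On the set where $\sigma_1q_1\ge0$ and $\sigma_2q_2\ge0$, it flows according to
\[
\dot q_1=q_2,\qquad \dot q_2=-\sin q_1-\alpha q_2,
\]
with the other variables constant. Two kinds of jumps occur from this set.
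\begin{itemize}
\item If $q_1=0$ and $\sigma_1q_2\le0$, then $\sigma_1^+\in\SGN(q_2)$ and $q_2^+=q_2+I\sigma_1^+$.
\item If $q_2=0$ and\footnote{This condition is printed in \cite{PPH} as $-a\sigma_2\sin q_1\le0$. We read it with $a>0$, which gives one update at each turning point, as intended there.} $\sigma_2\sin q_1\ge0$, then $\sigma_2^+=-\sigma_2$ and $I$ is updated by \eqref{eq:rule}.
\end{itemize}
Variables not mentioned are unchanged. The first lemma describes the motion between two spikes. Define
\begin{align*}
K&:=\int_0^{\pi/2}\frac{\sin^2\vartheta\,\mathrm d\vartheta}{\sqrt{1-\sin^2(q^\star/2)\sin^2\vartheta}},\\
\beta&:=2K\cos(q^\star/2).
\end{align*}

\begin{lem}\label{lem:swing}
There are $\rho_1>0$, independent of $\alpha$, and a speed $v^\star=v^\star(\alpha)$ such that the following holds for $|v-v^\star|\le\rho_1$. The unforced pendulum launched from $(0,v)$ turns once, at an angle $A(v)\in(0,\pi)$, and returns to $q_1=0$ with a speed $v-\ell(v)>0$. Moreover:
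\begin{enumerate}
\item[(i)] $A(v^\star)=q^\star$, $A'>0$, and $A'(v)=1/\cos(q^\star/2)+O(\alpha+|v-v^\star|)$.
\item[(ii)] With $I^\star:=\ell(v^\star)$, the ratio $I^\star/\alpha$ has a positive limit as $\alpha\to0$.
\item[(iii)] With $\gamma:=\ell'(v^\star)$, we have $\gamma=2K\alpha+O(\alpha^2)$, $\gamma/2\le\ell'\le2\gamma\le1$ and $\ell''=O(\alpha)$.
\end{enumerate}
\end{lem}

\pf Let $\bar v:=2\sin(q^\star/2)$. For $(\alpha,v)=(0,\bar v)$, the orbit crosses $q_2=0$ and then $q_1=0$ transversally. Hence $A$ and $\ell$ are smooth in $(\alpha,v)$ near this point. For $\alpha=0$ we have $A=2\arcsin(v/2)$, so the implicit function theorem gives $v^\star=\bar v+O(\alpha)$ and (i). The energy balance reads $\ell(2v-\ell)/2=\alpha\int q_2^2\,\mathrm dt$. Thus $\ell=\alpha L(\alpha,v)$ with $L$ smooth and
\[
L(0,v)=2\int_0^{A}\sqrt{1-4v^{-2}\sin^2(q/2)}\,\mathrm dq>0 .
\]
Differentiating in $v$ and substituting $\sin(q/2)=(v/2)\sin\vartheta$ gives $\partial_vL(0,\bar v)=2K$. This proves (ii) and (iii) for small $\rho_1$ and $\alpha_0$. \epf

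\subsection{Half-swing recursion}

\begin{defn}
A maximal solution is \emph{admissible} if it starts at $(0,v_0,1,1,I_0)$ with $|v_0-v^\star|\le\rho$ and $|I_0-I^\star|\le\rho\alpha$. Here $\rho>0$ depends only on $q^\star$ and is fixed in Proposition \ref{prop:bounded}. The \emph{offset} of the solution is any $\theta\equiv(I_0-I^\star)/\varepsilon$.
\end{defn}

Taking $\alpha_0\le\rho$, every offset occurs. Let $v_n$ and $I_n$ be the speed and the spike strength at the start of the $n$th half swing, and set
\begin{gather*}
x_n:=(v_n-v^\star)/\varepsilon,\qquad y_n:=(I_n-I^\star)/\varepsilon,\\
h(x):=\big(\ell(v^\star+\varepsilon x)-\ell(v^\star)\big)/\varepsilon .
\end{gather*}
As long as $\varepsilon|x_n|\le\rho_1$ and $I_n>0$, Lemma \ref{lem:swing} and the symmetry of the pendulum show that the hybrid system is equivalent to
\begin{equation}\label{eq:rec}
\begin{aligned}
y_{n+1}&=y_n-s_n,\qquad s_n\in\SGN(x_n),\\
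x_{n+1}&=x_n-h(x_n)+y_{n+1},
\end{aligned}
\end{equation}
with $A_n=A(v_n)$ and $y_n\equiv\theta$. We extend $h$ to $\R$ so that $\gamma/2\le h'\le2\gamma$.

A \emph{run} is a maximal interval of indices on which $s_n$ is constant. Changing $(x,y,s)$ to its negative and $h$ to $-h(-\,\cdot)$ preserves all our hypotheses, so we give the computations for positive runs. If $s_0=\dots=s_n=1$, then
\begin{equation}\label{eq:first}
0\le x_n\le x_0+\sum_{i=1}^ny_i\le x_0+\tfrac12(y_0^2-y_n^2).
\end{equation}
Since $y_n=y_0-n$, all runs are finite. Let $n_j$ be the successive indices at which $s$ changes, numbered so that $s_{n_j}=(-1)^j$, and let $Y_j:=(-1)^jy_{n_j}$. At a change to $s_n=1$, we have $x_n\ge0$ and $x_n-y_n=x_{n-1}-h(x_{n-1})\le0$. Hence $Y_j\ge0$, and we can write
\begin{equation}\label{eq:psi}
|x_{n_j}|=Y_j\big(\tfrac12+\psi_j\big),\qquad |\psi_j|\le\tfrac12,
\end{equation}
with $\psi_j:=0$ if $Y_j=0$. Run $j$ has length $k_j=Y_j+Y_{j+1}$. With $\Delta_j:=Y_{j+1}-Y_j$, summing \eqref{eq:rec} over the run gives
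\begin{equation}\label{eq:balance}
Y_j\psi_j+Y_{j+1}\psi_{j+1}=\tfrac12k_j\Delta_j+\sum_{n=n_j}^{n_{j+1}-1}|h(x_n)| .
\end{equation}

\subsection{Ultimate boundedness}

\begin{prop}\label{prop:bounded}
There are $\rho>0$ and $C_1\ge2$ such that every admissible solution is complete and obeys \eqref{eq:rec} for all $n$. Moreover,
\begin{equation}\label{eq:late}
Y_j\le C_1\gamma^{-1/2}+1
\end{equation}
holds for late $j$, and it remains true once it holds.
\end{prop}

\pf Consider the extended recursion and a positive run starting at $n=n_j$. We drop the index $j$. By \eqref{eq:psi} and \eqref{eq:balance},
\[
\Delta\le1-\frac\gamma k\sum_{i=0}^{k-1}x_{n+i}.
\]
In particular, $\Delta\le1$ and $k\le2Y+1$. Suppose $Y\ge8$. For $1\le i\le Y/2$ we have $x_{n+i}\ge(1-2\gamma)x_{n+i-1}+Y/2$, hence $x_{n+i}\ge(Y/8)\min\{2i,1/\gamma\}$. Summing over $Y/4\le i\le Y/2$ gives
\[
\Delta\le1-\min\{\gamma Y^2,Y\}/384 .
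\]
So $\Delta\le-1$ when $Y\ge C_1\gamma^{-1/2}$ with $C_1=768$. This proves the claims on \eqref{eq:late}.

It remains to check that the extension is never used. By \eqref{eq:first}, the first $Y_j$ is at most $(y_0^2+2|x_0|)^{1/2}+1$. As $y$ is monotone on each run, \eqref{eq:standing} gives $\varepsilon\sup|y_n|=O((\sqrt\rho+\sqrt\alpha)\alpha)$. From $|x_{n+1}|\le(1-\gamma/2)|x_n|+|y_{n+1}|$ we then get $\varepsilon\sup|x_n|=O(\sqrt\rho+\sqrt\alpha)$. For small $\rho$ and $\alpha_0$, it follows that $\varepsilon|x_n|\le\rho_1$ and $I_n>0$ for all $n$. \epf

We measure accuracy on the following scale.

\begin{defn}
The \emph{normalized error} of an admissible solution is
\[
\E:=\frac{\beta\alpha}{\varepsilon}\limsup_{n\to\infty}|A_n-q^\star| .
\]
\end{defn}

\section{Steady-state error}\label{s:main}

We first compute the map from one run to the next (Section \ref{s:run}). Its leading term is a rotation by $2\theta$, which yields an upper bound for all offsets (Section \ref{s:upper}). The next term decides which errors are attained, for odd denominators (Section \ref{s:odd}) and for even ones (Section \ref{s:even}). We then collect the results (Section \ref{s:law}).

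\subsection{Run-to-run map}\label{s:run}

We introduce the variables
\begin{gather*}
g_j:=\tfrac23\gamma Y_j^2,\qquad \chi_j:=\psi_j-\tfrac12g_j,\qquad u_j:=Y_j-\chi_j,\\
w_j:=(-1)^j\chi_j,\qquad f_j:=\frac{3g_jw_j+(-1)^jw_j^2}{1+Y_j}.
\end{gather*}
Here $g_j$ measures the losses over a run, $u_j$ is a corrected size and $w_j$ is a phase. Under \eqref{eq:late}, both $g_j$ and $\chi_j$ are $O(1)$.

\begin{lem}\label{lem:run}
Suppose \eqref{eq:late} holds. Then $\Delta_j=O(1)$, and the maximum of $|x_n|$ over run $j$ is $Y_j^2/2+O(1+Y_j)$. If also $Y_j\ge1$, then
\begin{align}
\Delta_j&=\chi_j+\chi_{j+1}+O(Y_j^{-1}),\label{eq:size}\\
w_{j+1}&=w_j+(y_{n_j}+y_{n_{j+1}})\nonumber\\
&\qquad-\tfrac12(f_j+f_{j+1})+O(Y_j^{-2}),\label{eq:phase}
\end{align}
where $y_{n_j}+y_{n_{j+1}}\equiv2\theta$.
\end{lem}

\pf Consider a positive run starting at $n$. We drop the index $j$ and use primes for $j+1$. For $0\le i\le k$,
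\[
x_{n+i}=x_n+iY-\tfrac12i(i+1)-\sum_{m<i}h(x_{n+m}).
\]
On the run, therefore, $0\le x\le Y+Y^2/2=O(1/\alpha)$ and $h(x)=O(1)$. As $Y\le k\le2Y+1$, the formula for the maximum follows, and \eqref{eq:balance} gives $\Delta=O(1)$.

On the run we also have $h(x)-\gamma x=O(\alpha\varepsilon x^2)=O(\alpha)$, by \eqref{eq:standing}. Writing $1-\gamma=\mathrm e^{-\kappa}$, we obtain
\[
x_{n+k}=\mathrm e^{-\kappa k}x_n+\sum_{i=1}^k\mathrm e^{-\kappa(k-i)}(Y-i)+O(k\alpha).
\]
Insert $x_n=Y/2+Y\psi$ and $x_{n+k}=(Y-k)/2-Y'\psi'$, and multiply by $-\mathrm e^{\kappa k/2}$. With $t=i-k/2$ for $0\le i\le k$, this gives
\[
\mathrm e^{\kappa k/2}Y'\psi'+\mathrm e^{-\kappa k/2}Y\psi=\tsum\mathrm e^{\kappa t}\big(t+\tfrac\Delta2\big)+O(k\alpha).
\]
The range of $t$ is symmetric and $\kappa^2k^2=O(\alpha)$, so
\begin{align*}
\tsum\mathrm e^{\kappa t}&=k(1+O(\alpha)),\\
\tsum t\,\mathrm e^{\kappa t}&=\kappa\big(k^3/12+k/6\big)(1+O(\alpha)).
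\end{align*}
Divide by $k/2$, and use $2Y'/k=1+\Delta/k$, $2Y/k=1-\Delta/k$ and $\kappa=\gamma+O(\alpha^2)$. We find
\[
\psi+\psi'+\Big(\frac{\gamma k}2+\frac\Delta k\Big)(\psi'-\psi)=\Delta+\frac{\gamma k^2}6+O(\alpha).
\]
Now $\gamma k^2/6=(g+g')/2+O(\alpha)$ and $g'-g=O(\gamma k)$. Hence
\[
\chi+\chi'+\Big(\frac{\gamma k}2+\frac\Delta k\Big)(\chi'-\chi)=\Delta+O(\alpha).
\]
For $Y\ge1$ we have $\alpha=O(Y^{-2})$ and $Y\le k=2Y+O(1)$, which proves \eqref{eq:size}. Substituting \eqref{eq:size} in the term $\Delta/k$ gives
\[
\chi+\chi'=\Delta-\frac{3g(\chi'-\chi)+\chi'^2-\chi^2}{2Y}+O(Y^{-2}).
\]
This holds for runs of both signs. Multiply it by $(-1)^j$ and use $(-1)^j\Delta_j=-(y_{n_j}+y_{n_{j+1}})$ to obtain \eqref{eq:phase}. \epf

For an admissible solution, let $M:=\limsup_ju_j$. Then $M=O(\alpha^{-1/2})$, and Lemmas \ref{lem:swing} and \ref{lem:run} give
\begin{equation}\label{eq:EM}
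\E=\tfrac12\gamma M^2+O(\sqrt\alpha).
\end{equation}
The next lemma sums the run-to-run map over one period of a rational rotation.

\begin{lem}\label{lem:window}
There is $C_2>0$ such that the following holds. Given $p/d$, let $N:=2d$ if $d$ is odd and $N:=d$ if $d$ is even. Suppose \eqref{eq:late} holds and $Y_j\ge C_2d$. Set $\eta:=|2d\theta-p|+d/Y_j$. For $j\le i<j+N$, there are numbers
\[
\tilde w_i=w_i+O(\eta),\qquad \tilde w_i\equiv w_j+(i-j)p/d .
\]
Let $a/N$ and $b/N$ be their means over even and odd $i$, respectively, and let $D:=a-b$. Then:
\begin{enumerate}
\item[(i)] $u_{j+N}-u_j=D+O(N\eta)$.
\item[(ii)] $|a+Ng_j/2|$ and $|b-Ng_j/2|$ are at most $1+O(N\eta)$.
\item[(iii)] If $d$ is even, then $D$ is an odd integer.
\end{enumerate}
\end{lem}

\pf For large $C_2$, we have $Y_i=Y_j+O(d)\ge Y_j/2\ge1$ and $g_i=g_j+O(\eta)$ on the window. The $\tilde w_i$ then exist by \eqref{eq:phase}.

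\emph{(i)} By \eqref{eq:size}, $u_{i+1}-u_i=2\chi_i+O(1/Y_j)$. Also $D=2\sum(-1)^i\tilde w_i$.

\emph{(ii)} For each parity of $i$, the $N/2$ numbers $(-1)^i\tilde w_i+g_j/2$ belong to one coset of $(2/N)\Z$ and are distinct modulo $1$. They equal $\psi_i+O(\eta)$, so their moduli are at most $1/2+O(\eta)$. Their mean thus has modulus at most
\[
\tfrac12-(N/2-1)/N+O(\eta)=1/N+O(\eta).
\]

\emph{(iii)} Grouping the terms in $d/2$ consecutive pairs gives $D/2\equiv\pm p/2$, and $p$ is odd. \epf

\subsection{An upper bound for all offsets}\label{s:upper}

\begin{thm}\label{thm:upper}
Under \eqref{eq:standing}, every admissible solution with offset $\theta$ satisfies, for every fraction $p/d$,
\[
\E\le\frac3{4d}+C\Big(|2d\theta-p|+(d^2\alpha)^{1/3}\Big).
\]
\end{thm}

\pf Let $g:=\frac23\gamma M^2=O(1)$, so that $\E=\frac34g+O(\sqrt\alpha)$. If $M/d$ is below a given constant, then $g=O(\min\{1,d^2\alpha\})$ and the bound holds. We may therefore assume that $M/d$ is large.

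Choose a late $j$ with $u_{j+N}\ge M-1/M$ and with $u_i\le M+1/M$ for all $i\ge j$. Then $Y_j=M+O(d)$, Lemma \ref{lem:window} applies, and $g_j=g+O(\eta)$. Items (i) and (ii) give
\begin{equation}\label{eq:D}
-O(N\eta)\le D\le2-Ng+O(N\eta).
\end{equation}
We claim that $g\le1/d+O(\eta)$. For odd $d$, this is immediate from \eqref{eq:D}. For even $d$, it follows from \eqref{eq:D} if $D\ge1$. Otherwise $D\le-1$ by (iii). The left inequality then gives $1/N=O(\eta)$, and so $g=O(\eta)$.

Finally, either $g\le(d^2\alpha)^{1/3}$, or $d/M=d\sqrt{2\gamma/(3g)}=O((d^2\alpha)^{1/3})$. The bound follows in both cases. \epf

To show that the term $1/d$ is really present, we let the damping vanish while the offset stays near a rational.

\begin{defn}
A sequence of parameters $(\alpha,\varepsilon,\theta)$ satisfying \eqref{eq:standing} is \emph{$p/d$-resonant} if $\alpha\to0$ and $2\theta=p/d+o(\sqrt\alpha)$.
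\end{defn}

We omit the index of the sequence. The symbol $o(\cdot)$ refers to it.

\subsection{Odd denominators: coexisting limit cycles}\label{s:odd}

\begin{thm}\label{thm:odd}
Consider a $p/d$-resonant sequence with $d$ odd. For every $E\in[0,3/(4d)]$, from some term on there are periodic admissible solutions with offset $\theta$ such that $\E\to E$. Moreover, the number of distinct hybrid limit cycles with offset $\theta$ is eventually at least a positive constant times $\alpha^{-1/2}$.
\end{thm}

\pf Fix $\delta\in(0,1/2)$. Take any positive $Y\equiv\theta$ such that $g:=\frac23\gamma Y^2$ satisfies $\delta\le dg\le1-\delta$. For $|w|\le\delta/(4d)$, start \eqref{eq:rec} at
\[
y_0=Y,\qquad x_0=Y\big(\tfrac12+\tfrac12g+w\big).
\]
For small $\alpha$ this is admissible. It satisfies \eqref{eq:psi} and \eqref{eq:late}, so we may take $n_0=0$ and $w_0=w$. The estimates below are uniform in $Y$ and $w$.

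Let $\tau_j$ be the representative of $jp/d$ with $|\tau_j|\le(d-1)/(2d)$. For $0\le j\le2d$, equation \eqref{eq:phase} gives $w_j\equiv w+\tau_j+o(1)$. We have
\[
|w+\tau_j|\le\tfrac12-\tfrac12g-\tfrac{\delta}{4d},
\]
so every other representative of $w+\tau_j$ has modulus at least $\frac12+\frac12g+\frac\delta{4d}$. Since $|w_j|\le\frac12+\frac12g+o(1)$ by \eqref{eq:psi}, we conclude that $w_j=w+\tau_j+o(1)$.

By \eqref{eq:phase}, and because the left side below is congruent to $2\theta$, for small $\alpha$ we have exactly
\begin{equation}\label{eq:pattern}
y_{n_j}+y_{n_{j+1}}=\tau_{j+1}-\tau_j+2\theta-p/d .
\end{equation}
The right side has odd period $d$, so its alternating sum over $2d$ terms is zero. Hence $y_{n_{2d}}=Y$. Equation \eqref{eq:pattern} also shows that the run lengths do not depend on $w$. Thus $w_{2d}$ is continuous in $w$.

Over $2d$ consecutive terms, both $\tau_j$ and $(-1)^j(w+\tau_j)^2$ have zero sum. Summing \eqref{eq:phase} and using $2\theta-p/d=o(1/Y)$, we obtain
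\[
w_{2d}-w=-\big(6dg\,w+o(1)\big)/Y .
\]
This has opposite signs at $w=\pm\delta/(4d)$, so it vanishes in between. The corresponding solution of \eqref{eq:rec} is periodic. After two of its periods the pendulum is back on its initial side, so the hybrid solution is periodic too.

By \eqref{eq:EM}, this solution has $\E=\frac34g+o(1)$. Consecutive available values of $g$ differ by $o(1)$, so letting $\delta\to0$ slowly proves the first claim. By \eqref{eq:pattern}, $\max_ny_n-Y$ does not depend on $Y$. Different values of $Y$ therefore give different cycles, which proves the second claim. \epf

\subsection{Even denominators: a single error level}\label{s:even}

For even $d$ we must first rule out small steady states. This is a question about the lossless map of \cite{ZV,AV}, and we need the answer for every orbit. We read it off from a theorem of Hooper.

Let $Q$ be the convex hull of $\{(i,i^2):i\in\Z\}$. Let $\mathcal S$ be the translation surface obtained from $Q$ and $-Q$ by gluing each edge to its negative by a translation. By \cite[Corollary 4]{Hooper}, every matrix in $SL(2,\Z)$ congruent to the identity modulo $2$ is the derivative of an affine automorphism of $\mathcal S$.

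\begin{lem}\label{lem:lossless}
Let $2\theta=p/d$ with $d$ even. Then \eqref{eq:rec} with $h=0$ and $y_0\equiv\theta$ has no bounded solution.
\end{lem}

\pf Vertical lines meet $Q$ in half-lines. Hence $\mathcal S$ has no vertical closed geodesic and no vertical saddle connection, i.e., segment joining vertices. The primitive vector $(d,-p-d)$ is congruent to $(0,1)$ modulo $2$, so it is the second column of a matrix as above. Its direction therefore has no closed geodesic and no saddle connection either.

A bounded solution takes finitely many values, as $x_n-x_0\in\frac1{2d}\Z$. Repeating a loop gives a periodic solution. Relations \eqref{eq:first}--\eqref{eq:balance} remain valid for $h=0$, and $Y_j>0$ because $\theta\notin\Z$. By \eqref{eq:balance},
\begin{equation}\label{eq:H}
H_j:=\tfrac12Y_j^2+Y_j\psi_j=\tfrac12Y_{j+1}^2-Y_{j+1}\psi_{j+1}.
\end{equation}
Consider the affine function
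\[
H(\xi_1,\xi_2):=\tfrac12\big(\xi_2+(2\theta+1)\xi_1+\theta^2+\theta\big),
\]
whose level lines are parallel to $(d,-p-d)$. Give the label $y=i+\theta$ to the edge of $Q$ between the abscissas $i-1$ and $i$. Along this edge, $H$ goes from $(y^2-y)/2$ to $(y^2+y)/2$. By \eqref{eq:H}, there is thus a chord $\Lambda_j$ at level $H_j$ from the edge $y_{n_j}$ to the edge $y_{n_{j+1}}$.

The orientations of the chords alternate, as the signs of $y_{n_j}$ do. Since $H_{j-1}+H_j=Y_j^2$, the end of $\Lambda_{j-1}$ and the start of $\Lambda_j$ are symmetric about the midpoint of their common edge. The segments $(-1)^j\Lambda_j\subset(-1)^jQ$ therefore form a closed path of constant direction in $\mathcal S$. A chord can reduce to a point only at the vertex where $H$ is minimal, and by this symmetry two consecutive chords cannot both do so. The path thus has positive length. It is a closed geodesic or contains a saddle connection, a contradiction. \epf

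\begin{thm}\label{thm:even}
Consider a $p/d$-resonant sequence with $d$ even. For every choice of admissible solutions with offset $\theta$, we have $\E\to\sqrt3/(4d)$.
\end{thm}

\pf We may pass to subsequences freely. By Theorem \ref{thm:upper} and \eqref{eq:EM}, we can assume that
\[
\tfrac23d\gamma M^2\to\Gamma\in[0,1].
\]
We have to show that $\Gamma=1/\sqrt3$. Steps 3 and 4 adapt the limit-set argument of stochastic approximation \cite{BHS}.

\emph{Step 1: $M\to\infty$.} Otherwise, along a subsequence, the late states $(x_n,y_n)$ are uniformly bounded by Lemma \ref{lem:run}, and $h(x_n)=O(\alpha)$. The graph of $\SGN$ is closed. Shifting time and extracting a diagonal subsequence thus produces a bounded lossless solution with offset $p/(2d)$. This contradicts Lemma \ref{lem:lossless}.

\emph{Step 2: blocks of $d$ runs.} For late $m$, define
\begin{gather*}
U_m:=u_{md},\qquad G_m:=\tfrac23d\gamma U_m^2,\\
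\varphi_m:=d\big(w_{md}+\tfrac12f_{md}\big)+\tfrac12(d-3),\\
e_m:=\operatorname{dist}(\varphi_m,2\Z),\qquad \zeta_m:=\tfrac12(1-G_m)-e_m .
\end{gather*}
Then $U_m\le M+1$ and $G_m\le1+o(1)$. As $d$ is even, \eqref{eq:phase} gives for large $U_m$, modulo $2$,
\begin{equation}\label{eq:phi}
\varphi_{m+1}-\varphi_m\equiv-d\sum_{i=md}^{md+d-1}f_i+O(U_m^{-2})+o(\sqrt\alpha).
\end{equation}
It follows that $\zeta_{m+1}-\zeta_m=O(1/(1+|U_m|))$. Hence $U_m$ and $U_m\zeta_m$ have increments $O(1)$ for all late $m$.

Now consider a block with $U_m/M$ bounded away from zero. We drop the index $m$ and apply Lemma \ref{lem:window} with $j=md$, where $\eta=o(1)$. The $\tilde w_i$ of each parity lie in a coset of $(2/d)\Z$, are distinct modulo $1$, and lie in an interval of length $1+o(1)$. They therefore form an arithmetic progression with $d/2$ terms and difference $2/d$. In particular, $a\equiv dw_{md}+d/2-1$ modulo $2$, and the two progressions have the same variance. With $c:=(a+b)/2$, we get
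\begin{gather*}
\textstyle\sum\tilde w_i=c,\qquad \sum(-1)^i\tilde w_i^2=\dfrac{a^2-b^2}{2d}=\dfrac{Dc}d,\\
c\equiv\varphi+\tfrac12(1-D)+o(1)\pmod 2 .
\end{gather*}
Thus \eqref{eq:phi} and Lemma \ref{lem:window} give
\begin{align}
\varphi_{m+1}-\varphi_m&\equiv\frac{-(3G+D)c+o(1)}U\pmod2,\label{eq:dphi}\\
U_{m+1}-U_m&=D+o(1),\label{eq:dU}\\
|c|+\tfrac12|D+G|&\le1+o(1).\label{eq:constraint}
\end{align}
As $D$ is odd, \eqref{eq:constraint} leaves three cases.
\begin{itemize}
\item $D=1$. Then $e=|c|+o(1)$ and $\zeta\ge-o(1)$.
\item $D=-1$. Then $1-e=|c|+o(1)$ and $\zeta\le o(1)$.
\item $D=-3$. Then $(G,\zeta)=(1,0)+o(1)$.
\end{itemize}
Suppose $(G,\zeta)$ stays away from $(1,0)$. Then $D=\pm1$ and $|c|$ stays away from $1$. By \eqref{eq:dphi}, up to $o(1)$, the quantity $U(e_{m+1}-e_m)$ equals $-(3G+1)e$ if $D=1$, and $(3G-1)(1-e)$ if $D=-1$. By \eqref{eq:dU}, $U(G_{m+1}-G_m)=2GD+o(1)$. In both cases, substituting $e=(1-G)/2-\zeta$ yields
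\[
U(\zeta_{m+1}-\zeta_m)=\tfrac12(1-3G^2)-(3G+D)\zeta+o(1).
\]
The dependence on $D$ disappears for the product $U\zeta$:
\begin{equation}\label{eq:dZ}
U_{m+1}\zeta_{m+1}-U_m\zeta_m=\tfrac12(1-3G^2)-3G\zeta+o(1).
\end{equation}

\emph{Step 3: limit curves.} Set $r_m:=U_m/M$ and $z_m:=r_m\zeta_m$. For each term of the sequence, choose a base index $m_0$ such that $m_0-M^2$ is late. Interpolate $(r_m,z_m)$ linearly in the time $t=(m-m_0)/M$. These curves are bounded and uniformly Lipschitz, so a subsequence converges locally uniformly to a curve $(r,z)$ on $\R$ with $|z|\le r\le1$. Call a point \emph{regular} if $r>0$ and $(\Gamma r^2,z)\ne(1,0)$. By \eqref{eq:dU}, \eqref{eq:dZ} and the three cases above, at regular points a limit curve satisfies
\begin{equation}\label{eq:limit}
\begin{aligned}
\dot z&=\tfrac12(1-3\Gamma^2r^4)-3\Gamma rz,\\
\dot r&=\sign z\quad\text{whenever }z\ne0 .
\end{aligned}
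\end{equation}

Since $\limsup_mr_m=1$, there is a limit curve with $r(0)=1$. If $\Gamma=0$, then $\dot z=1/2$ near $t=0$. This forces $r>1$ just after $t=0$ if $z(0)\ge0$, and just before it if $z(0)<0$. Hence $\Gamma>0$. Define
\[
V(r,z):=|z|-\tfrac12r+\tfrac3{10}\Gamma^2r^5 .
\]
At almost all regular times,
\begin{equation}\label{eq:V}
\dot V=-3\Gamma r|z| .
\end{equation}
Where $z\ne0$, this follows directly from \eqref{eq:limit}. Almost everywhere on $\{z=0\}$ we have $\dot z=0$, hence $3\Gamma^2r^4=1$ and $\dot V=0$. Consider the three points
\[
P_0=(0,0),\ \ P_1=((\sqrt3\,\Gamma)^{-1/2},0),\ \ P_2=(\Gamma^{-1/2},0).
\]
By \eqref{eq:limit} and \eqref{eq:V}, $V$ is strictly decreasing on any time interval on which a limit curve avoids these points.

\emph{Step 4: the tail stays near one point.} Let $V_m:=V(r_m,z_m)$, whose increments are $O(1/M)$. We claim that $\limsup_mV_m-\liminf_mV_m\to0$. Otherwise, along a subsequence, $V_m$ crosses a fixed interval $[v_1,v_2]$ upwards infinitely often. Pick $v\in(v_1,v_2)$ different from all $V(P_i)$. As base index, take the first index with $V_m\ge v$ after a late index with $V_m\le v_1$. The limit curve has $V=v$ at $t=0$, and $V\le v$ on some interval $[-t_0,0]$ with $t_0>0$. This contradicts strict decrease near $t=0$, and proves the claim.

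Consequently, $V$ is constant on limit curves with sufficiently late base indices. By Step 3, all late points $(r_m,z_m)$ are then within $o(1)$ of $\{P_0,P_1,P_2\}$. Since the increments are $O(1/M)$, they stay near a single one of these points, and that point has $r=1$. Therefore either $\Gamma=1/\sqrt3$, as desired, or
\begin{equation}\label{eq:corner}
r_m=1+o(1),\quad G_m=1+o(1),\quad e_m=o(1)
\end{equation}
for all late $m$.

\emph{Step 5: exclusion of \eqref{eq:corner}.} Under \eqref{eq:corner}, both $a+1/2$ and $b-1/2$ are within $o(1)$ of odd integers. So both bounds in Lemma \ref{lem:window}(ii) are attained up to $o(1)$. In each block, the $\psi_i$ of each parity are then, up to $o(1)$, the points of $\frac12+\frac2d\Z$ inside $(-\frac12,\frac12)$ together with one of $\pm\frac12$.

Call $j$ \emph{critical} if $\psi_j$ is near $\pm\frac12$. As $\psi_{j+d}\equiv\psi_j+o(1)$, the late critical indices $j_1<j_2<\cdots$ alternate in parity and satisfy $j_{l+2}=j_l+d$. By \eqref{eq:psi}, we can write
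\[
\psi_{j_l}=\tfrac12\nu_l+\xi_l,\quad \nu_l=\pm1,\quad \xi_l=o(1),\quad \nu_l\xi_l\le0 .
\]
Let $j=j_{l-1}$ and $g:=1/d$, and let the sums below run over $j\le i\le j+d$. Equations \eqref{eq:phase} and \eqref{eq:size} give, up to $o(1/M)$,
\begin{align*}
\chi_{j+d}-\chi_j&\equiv-M^{-1}\tsum(-1)^{i-j}(3g\chi_i+\chi_i^2),\\
\tfrac12(g_{j+d}-g_j)&=2gM^{-1}\tsum\chi_i .
\end{align*}
Add these relations and substitute $\chi_i=\psi_i-g/2+o(1)$. Since $\tsum(-1)^i=0$, we obtain
\begin{align*}
M(\xi_{l+1}-\xi_{l-1})={}&4g\sum_{i-j\text{ odd}}\psi_i-dg^2\\
&-\tsum(-1)^{i-j}\psi_i^2+o(1).
\end{align*}
By the description of the $\psi_i$ above, the first sum is $\nu_l/2+o(1)$ and the second is $o(1)$. The right side is thus $(2\nu_l-1)/d+o(1)$. For small $\alpha$, it follows that
\begin{equation}\label{eq:push}
\nu_l(\xi_{l+1}-\xi_{l-1})\ge1/(2dM).
\end{equation}
If $\nu_l=-\nu_{l-1}$, then $\nu_l\xi_{l-1}\ge0$, so $\nu_l\xi_{l+1}>0$ and $\nu_{l+1}=-\nu_l$. The sequence $\nu_l$ is therefore either constant or eventually alternating. In both cases $\nu_{2l}$ is eventually constant, and \eqref{eq:push} makes $\xi_{2l+1}$ unbounded. This contradiction excludes \eqref{eq:corner}. \epf

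\subsection{The arithmetic law}\label{s:law}

Let $\E_{\max}(\alpha,\varepsilon,\theta)$ be the supremum of $\E$ over the admissible solutions with offset $\theta$.

\begin{cor}\label{cor:law}
Under \eqref{eq:standing}, the following hold uniformly in $\varepsilon$.
\begin{enumerate}
\item[(i)] For every $\theta$, $\E_{\max}\to T(\theta)$ as $\alpha\to0$, with $T$ as in \eqref{eq:T}.
\item[(ii)] $\sup_\theta\E_{\max}\to3/4$ as $\alpha\to0$.
\item[(iii)] For every $\delta\in(0,1)$, $\E_{\max}=O(\alpha^{1/5}/\delta)$ for all $\theta\in[0,1)$ outside a set of measure at most $\delta$, which may depend on $\alpha$.
\end{enumerate}
\end{cor}

\pf By Dirichlet's theorem, for every $\theta$ there is $p/d$ with $d\le\alpha^{-1/5}$ and $|2d\theta-p|\le\alpha^{1/5}$. Theorem \ref{thm:upper} then gives
\begin{equation}\label{eq:dir}
\E_{\max}\le3/(4d)+O(\alpha^{1/5}).
\end{equation}
\emph{(i)} For irrational $\theta$, this $d$ tends to infinity. For rational $\theta$, apply Theorems \ref{thm:upper} and \ref{thm:odd}, or Theorem \ref{thm:even}, with $p/d=2\theta$.

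\emph{(ii)} Combine \eqref{eq:dir} with $T(0)=3/4$.

\emph{(iii)} For each $d$, the set of $\theta\in[0,1)$ with $\operatorname{dist}(2d\theta,\Z)\le\alpha^{1/5}$ has measure at most $2\alpha^{1/5}$. Remove these sets for $d\le\delta\alpha^{-1/5}/2$ and use \eqref{eq:dir}. \epf

\section{Discussion on time-scale separation}\label{s:disc}

For the target $q^\star=\pi/6$ used in \cite{PPH}, we have $\beta\approx1.557$. The largest amplitude error at light damping is then about $0.48\,\varepsilon/\alpha$ for $\theta=0$ or $\theta=1/2$, and about $0.16\,\varepsilon/\alpha$ for $\theta=1/3$. For $\theta=1/4$, every admissible solution ends with an error of about $0.14\,\varepsilon/\alpha$. This includes the solution that starts at the desired amplitude with $I_0=I^\star+\varepsilon/4$. For most offsets, by Corollary \ref{cor:law}(iii), the error is only $O(\varepsilon\alpha^{-4/5})$. A designer who does not know $I^\star$ to within a fraction of a step cannot choose the offset, and has to allow for the worst case $3\varepsilon/(4\beta\alpha)$.

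A time-scale separation argument would replace $\SGN(A_n-q^\star)$ by $\SGN(I_n-I^\star)$ and predict that ultimately $|I_n-I^\star|\le\varepsilon$. When $\E$ has a positive limit, \eqref{eq:EM} shows instead that $I$ keeps moving about $\sqrt{\E/(K\alpha)}$ steps away from $I^\star$. Reducing $\varepsilon$ does not change this number. The reason is that the relay is invariant under scaling, so $\varepsilon$ drops out of \eqref{eq:rec} when $h$ is linear. A smaller step reduces the error in proportion, but it does not separate the time scales near the target.

\section{Conclusion}\label{s:concl}

We have determined the light-damping limit of the steady-state error of the spiking adaptation rule of \cite{PPH}, for the nonlinear pendulum with $\varepsilon\le\alpha^2$ and initial conditions near the desired oscillation. It is governed by the denominator of twice the conserved offset and by the parity of that denominator. The analysis does not cover moderate damping or measurement noise. We do not know whether every admissible solution converges to a hybrid limit cycle, and we do not claim that the exponent $1/5$ in Corollary \ref{cor:law}(iii) is sharp. Finding the true order of the error for a typical offset is a natural next step.

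\end{document}
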